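# Fitting and Sampling Stationary Gaussian Processes on Compact Homogeneous Spaces: a QMA-complete problem on the rotation group

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a torus, every stationary Gaussian process of bandwidth $b$ can be described, evaluated and sampled to accuracy $\varepsilon$ at cost polynomial in $\log b$ and $1/\varepsilon$. We ask when this extends to a fixed homogeneous space of a compact connected Lie group. We study the problem of deciding whether a stationary kernel, with bandwidth given in binary, fits given covariances to inverse-polynomial accuracy. This problem is in P on symmetric spaces of compact type, in NP on Gelfand pairs, and in QMA on every such space. It is QMA-complete for left-invariant kernels on $\mathrm{SO}(3)$, and on Stiefel manifolds of frames with at least three vectors. Unless $\mathrm{MA}=\mathrm{QMA}$, these last spaces therefore have no efficient universal family of stationary kernels, and carry stationary processes that no efficient circuit can sample. Under the same assumption, sampling also fails at polynomial bandwidth when the dimension grows. In contrast, we construct an efficient universal family on every Gelfand pair, and efficient samplers for all band-limited stationary kernels on every symmetric space of compact type.

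**Keywords:** Gaussian processes, stationarity, kernel learning, homogeneous spaces, random features, QMA-completeness.

## 1 Introduction

A Gaussian process on a homogeneous space $X=G/H$ is stationary if its law is invariant under $G$. Yaglom (1961) described all such processes by one positive semi-definite matrix for each irreducible representation of $G$. Azangulov, Smolensky, Terenin and Borovitskiy (2024) turned this description into methods for two tasks: evaluating the kernel and sampling the prior. Their methods are formulated for all stationary kernels, and are worked out in full for heat and Matérn kernels.

To *learn* a kernel, one needs the whole stationary class in a compact form. In Euclidean space, Bochner's theorem provides this. In this work we show that Yaglom's theorem provides it on spheres, Grassmannians and all other Gelfand pairs. On the rotation group and most Stiefel manifolds, no method can provide it unless quantum proofs are no stronger than classical ones.

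**Notation.** Except in Theorem 13, the space $X$ is fixed, and all constants $C,c>0$ and polynomials may depend on it. Inner products are conjugate-linear in the first argument. We write $\mathrm V(\ell,n)=\mathrm{SO}(n)/\mathrm{SO}(n-\ell)$. The classes NP, MA and QMA consist of promise problems whose positive instances have polynomial-size proofs, checked in polynomial time. The check is deterministic for NP and randomized for MA. For QMA, both proof and check are quantum. Hardness refers to deterministic many-one reductions.

### 1.1 Stationary Kernels on Tori

A stationary kernel of unit variance on $\mathbb T^d$ has the form $k(x,y)=\mathbb E\cos\langle\lambda,x-y\rangle$ for a random frequency $\lambda$. The kernels with $|\lambda|\le b$ have about $b^d$ free parameters. Nevertheless, an average over $O(\varepsilon^{-2}\log(b/\varepsilon))$ sampled frequencies approximates any one of them uniformly within $\varepsilon$.

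This fact underlies random Fourier features (Rahimi and Recht, 2007), and motivates learning kernels as spectral mixtures (Wilson and Adams, 2013). It sets our standard: *efficient* will mean polynomial in $\log b$ and $1/\varepsilon$.

### 1.2 Previous Work and Contributions

Applied to a general kernel, the methods of Azangulov et al. sum over representations up to the bandwidth, at a cost growing as a power of $b$. Our positive results replace this power by a polylogarithm. They use integral formulas for spherical functions (Helgason, 1984; Clerc, 1988) and a decay estimate resembling the non-compact one of Blomer and Pohl (2016).

In the commutative case, Aharonov and Regev (2005) used sampled frequencies as NP witnesses. Our NP-hardness proof is a variation on Plaisted (1984) and Pitowsky (1991). Quantum circuits have been used to define left-invariant kernels (Glick et al., 2024), and Schmidhuber and Harrow (2026) recently gave efficient quantum Fourier transforms on compact Lie groups. To our knowledge, no quantum hardness result for stationary covariance functions was known.

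Our reduction starts from the consistency problem for local density matrices (Liu, 2006; Broadbent and Grilo, 2022). It borrows three ideas:

- the contraction of $\mathrm{SU}(2)$ to the Heisenberg group (Arecchi et al., 1972);
- the encoding of qubits in an oscillator (Gottesman et al., 2001), carried over to spins by Omanakuttan and Volkoff (2023);
- the averaging of approximate representations (Gowers and Hatami, 2017).

Our contributions are the following.

1. We determine the complexity of fitting stationary kernels on three large classes of spaces (Theorem 2).
2. We give efficient descriptions of all band-limited stationary kernels on Gelfand pairs, and efficient samplers on symmetric spaces of compact type (Theorems 5 and 7).
3. Assuming $\mathrm{MA}\ne\mathrm{QMA}$, we rule out both on $\mathrm{SO}(3)$ and on $\mathrm V(\ell,n)$ with $3\le\ell<n$ (Theorem 12). We also rule out efficient sampling at low frequency in growing dimension (Theorem 13).

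## 2 Stationary Kernels and the Fitting Problem

### 2.1 Kernels as Matrix Coefficients

Let $G$ be a compact connected Lie group and $H$ a closed subgroup. We realize $X$ as the orbit of a point $o\in\mathbb R^m$, not contained in an affine hyperplane, and replace $G$ by its image in $\mathrm{SO}(m)$. We take $G$ and $o$ to be defined over the real algebraic numbers. This is possible because representations of $G$ are so defined and orbit types are semi-algebraic.

All kernels are real and continuous, and have unit variance unless stated otherwise. Write $k(g)=k(go,o)$. Yaglom's theorem says that the stationary kernels are exactly the functions
$$k(g)=\operatorname{Re}\langle\psi,\pi(g)\psi\rangle,\tag{1}$$
where $\pi$ is a unitary representation and $\psi$ is an $H$-fixed unit vector.

Fix an invariant inner product on the Lie algebra $\mathfrak g$. The kernel has *bandwidth* $b$ if $\pi$ can be chosen to contain only highest weights with $|\lambda|\le b$. In that case
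$$\|\pi(\exp Y)-I\|\le b|Y|.\tag{2}$$

Let $r_\lambda$ be the dimension of the $H$-fixed subspace of the irreducible representation $\pi_\lambda$. The pair $(G,H)$ is a *Gelfand pair* if all $r_\lambda\le1$. Stationary kernels are then mixtures of the real parts of the spherical functions $\varphi_\lambda$. Examples include the *symmetric spaces of compact type*, where $G$ is semi-simple and $H$ is open in the fixed-point group of an involution.

Finally, let $W=N_G(H)/H$. This is the group of transformations of $X$ that commute with $G$.

### 2.2 The Complexity of Fitting

**Definition 1.** An instance of $\mathrm{Fit}(X)$ consists of:

- elements $g_i=\exp Y_i$, where the $Y_i$ are bounded and rational in a fixed algebraic basis of $\mathfrak g$;
- rational targets $c_i$;
- an integer $1/\varepsilon$ in unary;
- an integer $b\ge\max(C,\varepsilon^{-3})$ in binary.

The task is to distinguish two cases.

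- **Yes:** some stationary kernel of bandwidth $b$ has $|k(g_i)-c_i|\le\varepsilon$ for all $i$.
- **No:** no stationary kernel of bandwidth $b^2$ has $|k(g_i)-c_i|\le2\varepsilon$ for all $i$.

Hardness for this problem implies hardness when both cases use the same bandwidth $b$.

**Theorem 2.** *For every $X$ as above, $\mathrm{Fit}(X)$ is in QMA. Moreover:*

*(a) If $X$ is a symmetric space of compact type, it is in P.*

*(b) If $(G,H)$ is a Gelfand pair, it is in NP.*

*(c) If $W$ is infinite, it is NP-hard.*

*(d) If the identity component of $W$ is non-abelian, it is QMA-complete.*

*Proof.* Combine Theorems 5, 7 and 11 with Proposition 9. Membership in QMA is proved in Appendix A.6. ∎

For left-invariant kernels on $G$ we have $W=G$, and for $\mathrm V(\ell,n)$ we have $W\supseteq\mathrm{SO}(\ell)$. This gives the following examples.

| Kernels | Fitting problem |
|---|---|
| Spheres, projective spaces and Grassmannians of dimension at least 2; bi-invariant kernels on compact connected semi-simple groups | In P |
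| Tori; odd-dimensional spheres under the unitary group | NP-complete |
| Left-invariant kernels on non-abelian compact connected groups; $\mathrm V(\ell,n)$ with $3\le\ell<n$ | QMA-complete |

We also formalize the two tasks from the introduction.

**Definition 3.** A *kernel family* assigns a stationary kernel $k_\theta$ to each bit string $\theta$, so that $k_\theta$ can be evaluated within $\varepsilon$ in time $\operatorname{poly}(|\theta|,1/\varepsilon)$. It is *universal* if every stationary kernel of bandwidth $b$ is uniformly within $\varepsilon$ of some $k_\theta$ with $|\theta|\le\operatorname{poly}(\log b,1/\varepsilon)$.

An *$\varepsilon$-sampler of size $s$* for $k$ is a Boolean circuit with at most $s$ gates. It reads random bits $\omega$ and leading digits of $x\in X$, and returns $F(x,\omega)\in[-s,s]$ such that
$$|\mathbb E\,F(x,\omega)F(y,\omega)-k(x,y)|\le\varepsilon\qquad\text{for all }x,y.$$

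A sampler may depend on $k$ arbitrarily, and need not be Gaussian or stationary. Any efficient random feature with polynomially bounded fourth moment gives one after clipping. Conversely, a Gaussian-weighted sum of independent copies of a sampler is a random feature approximation of the prior.

## 3 Computational Techniques for Gelfand Pairs

### 3.1 Pointwise Kernel Evaluation

The algebra spanned by the highest weight vectors in $L^2(X)$ is finitely generated (Grosshans, 1997). Fix generators $f_1,\dots,f_r$ that are highest weight vectors and are polynomials with algebraic coefficients. For $\alpha\in\mathbb N^r$, the product $f^\alpha=\prod_i f_i^{\alpha_i}$ is a non-zero highest weight vector. On a Gelfand pair, Schur orthogonality gives its spherical function:
$$\varphi_\alpha(x)=\|f^\alpha\|_2^{-2}\int_G f^\alpha(ux)\,\overline{f^\alpha(uo)}\,du.\tag{3}$$
Every $\lambda$ occurring in $L^2(X)$ arises this way. The standard size bound for solutions of integer programs lets us take $|\alpha|\le\operatorname{poly}(|\lambda|)$.

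**Proposition 4.** *On a Gelfand pair, $\varphi_\alpha(x)$ can be computed deterministically within $\varepsilon$ in time $\operatorname{poly}(\log(2+|\alpha|),1/\varepsilon)$.*

*Proof.* Appendix A.1. ∎

**Theorem 5.** *Every Gelfand pair has a universal kernel family, and its fitting problem is in NP.*

*Proof.* Let $\theta$ list exponent vectors, and let $k_\theta$ be the average of the corresponding functions $\operatorname{Re}\varphi_\alpha$. Malformed strings denote the constant kernel.

Given $k$, draw $C\varepsilon^{-2}\log(b/\varepsilon)$ terms from its spectral mixture. By (2), uniform approximation need only be checked on a net of $(b/\varepsilon)^C$ points, and there Hoeffding's inequality applies. A string $\theta$ of bandwidth $b$ that approximates a fitting kernel within $\varepsilon/4$ is an NP witness. ∎

### 3.2 Efficient Sampling on Symmetric Spaces

On a circle, high-frequency characters keep oscillating at all distances, which makes fitting hard. On symmetric spaces of compact type, spherical functions decay instead. Here $W$ is finite, and we identify it with the set of $H$-fixed points of $X$.

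**Lemma 6.** *If $X$ is an irreducible, simply connected symmetric space of compact type, then*
$$|\varphi_\alpha(x)|\le C\big(|\alpha|\operatorname{dist}(x,W)\big)^{-c}.$$

*Proof.* Appendix A.2. ∎

Only the leading digits and the residue class of $\alpha$ therefore matter, and a sample can be assembled from independent local waves.

**Theorem 7.** *On a symmetric space of compact type, $\mathrm{Fit}(X)$ is in P. Every stationary kernel of bandwidth $b$ on such a space has an $\varepsilon$-sampler of size $\operatorname{poly}(\log b,1/\varepsilon)$.*

*Proof.* Appendix A.3. ∎

## 4 Hardness on the Rotation Group and Stiefel Manifolds

### 4.1 Reduction to Small Groups

**Lemma 8.** *Let $S\subseteq W$ be isomorphic to the circle, $\mathrm{SO}(3)$ or $\mathrm{SU}(2)$. Every stationary kernel on $X$ restricts to a positive definite function on $S$. Conversely, suppose a normalized real positive definite function on $S$ involves only frequencies, or integer spins, at most $j$. Then it extends to a stationary kernel on $X$ of bandwidth $Cj$.*

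*Proof.* The group $W$ acts unitarily on the $H$-fixed vectors in (1), which gives the first claim.

For the second, let $\tilde S\subseteq N_G(H)$ be the preimage of $S$. Pull the frequency-one or spin-one representation back to $\tilde S$. By Frobenius reciprocity it occurs in some $\pi_\mu$. Then frequency or spin $j$ occurs in $\pi_\mu^{\otimes j}$, on a subspace fixed by $H$. This tensor power has bandwidth $j|\mu|$. ∎

Elements of the Lie algebra of $S$ lift linearly to $\mathfrak g$. Rounding the lifts within $b^{-4}$ changes the relevant covariances by $O(b^{-2})$. We may thus construct instances on $S$.

**Proposition 9.** *If $W$ is infinite, then $\mathrm{Fit}(X)$ is NP-hard.*

*Proof.* The group $W$ contains a circle. We reduce from 3-coloring of a graph on vertices $1,\dots,q$. Take $\varepsilon=cq^{-4}$, a multiple $B$ of 3 of order $C/\varepsilon$, and angles $\vartheta_v=2\pi B^{-v}/3$. Prescribe $k(3\vartheta_v)=1$ for each vertex and $k(\vartheta_u-\vartheta_v)=-1/2$ for each edge. Set $b=CB^{q+3}$.

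A proper coloring $x\in\{0,1,2\}^q$ gives the fit $\cos(j\vartheta)$ with $j=\sum_vx_vB^v$.

Conversely, draw $j$ from the spectral measure of a fit. Let $z_v$ be the cube root of unity nearest to $e^{ij\vartheta_v}$. Then
$$\mathbb E|e^{ij\vartheta_v}-z_v|\le\mathbb E|e^{3ij\vartheta_v}-1|=O(\sqrt\varepsilon).$$
Each edge therefore has $z_u=z_v$ with probability $O(\sqrt\varepsilon)$, so some $j$ gives a proper coloring. ∎

### 4.2 Encoding Qubits in Small Rotations

Let $E_q=\{(-1)^e\mathsf X^a\mathsf Z^c: e\in\{0,1\},\ a,c\in\{0,1\}^q\}$ be the group of real Pauli matrices on $q$ qubits.

**Lemma 10.** *For some $\beta=1/\operatorname{poly}(q)$, the following problem is QMA-hard. Given polynomially many $\gamma_i\in E_q$ and rationals $c_i$, distinguish:*

- ***Yes:** some density matrix $\rho$ has $|\operatorname{Re}\operatorname{tr}(\rho\gamma_i)-c_i|\le q^{-\omega(1)}$ for all $i$;*
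- ***No:** no normalized real positive definite function $\kappa$ on $E_q$ has $|\kappa(\gamma_i)-c_i|\le\beta$ for all $i$.*

*Proof.* Appendix A.4. ∎

For large $q$, the group $E_q$ does not embed in $\mathrm{SU}(2)$. We instead map it there so that its multiplication law holds up to elements that nearly fix $\psi$. Covariance constraints can force this, because
$$\|\pi(g)\psi-\psi\|^2=2-2k(g).\tag{4}$$

Assume that $q$ is large, and choose
$$\varepsilon=(\beta/q)^4,\qquad B=\text{the least power of 4 above }(q/\varepsilon)^5,$$
$$R=B^{q+1},\qquad\delta=R^{-10},\qquad j=\lfloor\pi/\delta^2\rfloor,\qquad b=Cj.$$
Note that $\log b=O(q\log B)$.

The map passes through the Heisenberg group, which is $\mathbb R^3$ with the product
$$(x,y,z)(x',y',z')=\big(x+x',\,y+y',\,z+z'+\tfrac12(xy'-yx')\big).$$
For integer vectors put $A(a)=\sum_{i=1}^qa_iB^i$ and $D(c)=\sum_{i=1}^qc_iB^{-i}$. Let $e_1,e_2,e_3$ be $-i/2$ times the Pauli matrices, so that $[e_1,e_2]=e_3$. Define
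$$t\big((-1)^e\mathsf X^a\mathsf Z^c\big)=(A(a),0,0)\,(0,D(c),0)\,(0,0,e),$$
$$s(x,y,z)=\exp(\delta xe_1+\delta ye_2+\delta^2ze_3).$$

The instance prescribes the following polynomially many covariances.

**(i)** $k(s(t(\gamma_i)))=c_i$ for each $i$.

**(ii)** $k(s(w))=1$ for $w=(2B^i,0,0)$ and $w=(0,2B^{-i},0)$ with $1\le i\le q$. The same is prescribed for $w=(0,0,z)$, where $z$ is any power of two in $[R^{-1},B^{-1/2}]\cup[2,R]$.

**(iii)** $k(\exp\tau e_i)=1$ for $i=1,2,3$ and every power of two $\tau\in[b^{-3},\delta^{5/2}]$.

**Theorem 11.** *If the identity component of $W$ is non-abelian, this construction reduces the problem of Lemma 10 to $\mathrm{Fit}(X)$.*

*Proof.* The group $W$ contains $\mathrm{SU}(2)$ or $\mathrm{SO}(3)$, so Lemma 8 applies. The two cases of the promise are checked in Appendix A.5. ∎

### 4.3 Limits on Kernel Families and Sampling

A uniformly random translate of any random function is stationary. A sampler is therefore a classical proof that a fit exists, even if the verifier knows nothing about how it works.

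**Theorem 12.** *Suppose that $\mathrm{MA}\ne\mathrm{QMA}$ and that the identity component of $W$ is non-abelian. Then $X$ has no universal kernel family. Moreover, there is no polynomial $p$ such that, for all $b$ and $\varepsilon$, every stationary kernel of bandwidth $b$ has an $\varepsilon$-sampler of size $p(\log b,1/\varepsilon)$.*

*Proof.* Appendix A.6. ∎

On a fixed space, hardness requires a large bandwidth, since Yaglom's matrices have only $b^{O(1)}$ entries. In growing dimension, the obstruction already appears at low frequency.

**Theorem 13.** *Suppose that $\mathrm{MA}\ne\mathrm{QMA}$, and let $2q<n(q)\le\operatorname{poly}(q)$. Consider the stationary kernels on $\mathrm V(2q,n(q))$ that are polynomials of degree $q$ in each argument. They do not all have $\varepsilon$-samplers of size $\operatorname{poly}(q,1/\varepsilon)$.*

The case $n=2q+1$ is that of left-invariant kernels on $\mathrm{SO}(2q+1)$.

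*Proof.* Split a frame $x$ into blocks $x_1,\dots,x_q\in\mathbb R^{n\times2}$. For a density matrix $\rho$, the function
$$k_\rho(x,y)=\operatorname{Re}\operatorname{tr}\Big(\rho\bigotimes_ix_i^\top y_i\Big)$$
is a kernel of the stated kind. For $u\in E_1^q$, let $x(u)$ be $\operatorname{diag}(u_1,\dots,u_q)$ padded with zero rows, and let $\bar u=\bigotimes_iu_i$. Then $k_\rho(x(u),x(u'))=\operatorname{Re}\operatorname{tr}(\rho\,\bar u^{-1}\bar u')$.

Given any circuit $F$, a randomized verifier can estimate
$$\kappa(\gamma)=\mathbb E\,F(x(u),\omega)\,F(x(u'),\omega),$$
where $(u,u')$ is uniform subject to $\bar u'=\bar u\gamma$. This is the autocorrelation of the average of $F$ over the fibers of $u\mapsto\bar u$, so it is positive definite on $E_q$.

The verifier checks that $\kappa(1)$ is within $\beta/4$ of 1 and that each $\kappa(\gamma_i)$ is within $\beta/4$ of $c_i$. In a Yes instance of Lemma 10, a $(\beta/10)$-sampler for $k_\rho$ passes. In a No instance, nothing passes. Polynomial-size samplers would thus give $\mathrm{QMA}\subseteq\mathrm{MA}$. ∎

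## 5 Conclusion

On Gelfand pairs, Yaglom's theorem gives descriptions as succinct as those of Bochner's theorem. On the rotation group, stationary covariances can encode arbitrary quantum proofs. The lower bounds concern worst-case kernels at inverse-polynomial accuracy, and say nothing against particular families such as Matérn kernels.

The classification is not exhaustive. For $\mathrm V(2,n)$ with $n\ge4$, we prove only NP-hardness and membership in QMA. For non-Gelfand spaces with finite $W$, such as $\mathrm{SU}(3)/T$, we prove only membership in QMA.

## Appendix A. Proofs

We use the standard sublevel estimate. If $f\neq0$ lies in a fixed finite-dimensional space of analytic functions on a compact connected analytic manifold, then
$$\operatorname{vol}\{|f|\le\tau\|f\|_\infty\}\le C\tau^c.\tag{5}$$

### A.1 Proof of Proposition 4

In a fixed number of variables, cylindrical decomposition and quantifier elimination take polynomial time for densely encoded polynomials (Basu et al., 2006). A bounded number of first-order constructions therefore keeps semi-algebraic descriptions of polynomial size. On any axis-parallel line, a function with such a description has polynomially many smooth monotone pieces.

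**Lemma 14.** *Fix $d$. Given semi-algebraic $E\subseteq[0,1]^d$ and $S:E\to\mathbb R$, one can compute $\int_Ee^{iS}$ within $\varepsilon\operatorname{vol}(E)+2^{-N}$, in time polynomial in the descriptions, $N$ and $1/\varepsilon$.*

*Proof.* We first show that, outside a set of measure $2^{-N}$, the set $E$ is a disjoint union of polynomially many images of $(0,1)^d$ under injective triangular semi-algebraic maps. Each map will have Jacobian between $v$ and $2^dv$ for a known $v$.

Up to a null set, $E$ is a union of bands $\{x'\in E',\ a(x')<x_d<a'(x')\}$. Split $E'$ according to the dyadic size of $a'-a$, discarding exponentially small sizes. Apply induction to the pieces, and put $x_d=a+(a'-a)t$. This gives the maps.

The numbers $v$ sum to at most $\operatorname{vol}(E)$. It remains to compute $\int_{(0,1)^d}Ae^{iS}$ within $\varepsilon$, for semi-algebraic $A$ with $1\le A\le2^d$.

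Let $E_0$ be the set where all partial derivatives of $S$ exist and have modulus at most $L$. Let $E_i$ be the set where $i$ is the first index for which this fails.

On a line in direction $i$, the set $E_i$ consists, up to finitely many points, of at most $P$ intervals on which $A$ and $\partial_iS$ are monotone and $|\partial_iS|>L$. Here $P$ is polynomial and independent of $L$. By van der Corput's first derivative test, $E_i$ contributes $O(P/L)$. Take $L=CP/\varepsilon$.

The function $\mathbf 1_{E_0}Ae^{iS}$ has polynomially bounded variation on every axis-parallel line. Replacing one integral at a time by a Riemann sum shows that a grid of polynomial size suffices. ∎

Now let $f=f^\alpha$, $M=2+|\alpha|$ and $\eta=(c\varepsilon/M)^{C'}$, with $C'$ large. The representation generated by $f$ has dimension at most $M^C$, so $\|f\|_\infty\le M^C\|f\|_2$.

Call $y\in X$ *good* if all $|f_i(y)|\ge\eta$. By (5), restricting (3) to those $u$ for which $ux$ and $uo$ are good changes the integral by at most $\varepsilon\|f\|_2^2$.

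On $\{\eta\le|z|\le C\}$, a logarithm of $z$ is approximated within $\eta$ by Taylor polynomials of degree $O(\log1/\eta)$ on $O(\log1/\eta)$ pieces. Hence a logarithm of $f$ is approximated on the good set, within $CM\eta$, by a semi-algebraic function of polynomial description. Subtracting the approximate maximum of its real part rescales $f$ so that its supremum on the good set lies in $[1/2,2]$. Then $\|f\|_2\ge M^{-C}/2$.

Replace $x$ by the point of $X$ nearest to an accurate rational approximation, which is harmless by (2). Partition $G$, up to a null set, into finitely many semi-algebraic charts with densities bounded above and below. Discard the region where the integrand has modulus below $\eta$. On the rest, round its modulus, times the density, to a power of $1+\varepsilon$.

There are polynomially many resulting level sets, and we apply Lemma 14 to each. By Cauchy–Schwarz, the total error is $O(\varepsilon\|f\|_2^2)$. The case $x=o$ gives the denominator of (3). ∎

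### A.2 Proof of Lemma 6

Let $\iota$ be the involution, and write $\mathfrak g=\mathfrak h\oplus\mathfrak p$. The group $H$ is connected. It acts irreducibly on $\mathfrak p$ without fixed vectors, so $\mathfrak h$ is a maximal subalgebra.

By the Cartan–Helgason theorem, the weights in $L^2(X)$ are the sums $\sum_i\alpha_i\omega_i$ with $\alpha\in\mathbb N^r$, for linearly independent $\omega_i\in\mathfrak p$. Let $v_i$ and $\psi_i$ be a highest weight vector and an $H$-fixed vector of $\pi_i=\pi_{\omega_i}$, both of unit norm. For a suitable ordering of the roots, we may take
$$f_i(go)=\langle v_i,\pi_i(g)\psi_i\rangle/\langle v_i,\psi_i\rangle.$$
The complexified Iwasawa decomposition shows that $v_i$ is cyclic for $H$, and gives the classical identities (Helgason, 1984, Chapter V; Clerc, 1988)
$$f_i(go)^2=\langle v_i,\pi_i(g\,\iota(g)^{-1})v_i\rangle,\qquad\varphi_\alpha(x)=\int_Hf^\alpha(hx)\,dh.\tag{6}$$
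In particular $|f_i|\le1$. For $z\in W$ we have $f_i(z)^{|W|}=1$, and for $Y\in\mathfrak p$,
$$f_i(e^Yz)=f_i(z)\big(1+i\langle\omega_i,Y\rangle+O(|Y|^2)\big).\tag{7}$$

Put $F_i(h)=f_i(hx)$, $F=\prod_iF_i^{\alpha_i}$ and $P=\prod_iF_i$. For $U$ in a basis of $\mathfrak h$, acting by differentiation on the left, put
$$N_U=\sum_i\alpha_i\,(UF_i)\prod_{l\ne i}F_l.$$
Then $P\cdot UF=FN_U$. The functions $P$ and $N_U$ lie in a fixed finite-dimensional space.

*Step 1: integration by parts.* Let $M=\|N_U\|_\infty\ge1$ and $a=\overline{N_U}/(|N_U|^2+\tau^2M^2)$, where $0<\tau\le1$. Then
$$\Big|\int FN_Ua\Big|=\Big|\int F\cdot U(Pa)\Big|\le\frac{C}{\tau^2M}.$$
By (5), $\int|1-N_Ua|\le C\tau^c$. Taking $\tau=M^{-1/3}$ gives $|\varphi_\alpha(x)|\le CM^{-c}$.

It remains to prove that $\max_U\|N_U\|_\infty\ge c|\alpha|\operatorname{dist}(x,W)$. By homogeneity, we may consider real $\alpha\ge0$ with $|\alpha|=1$. Put $\lambda=\sum_i\alpha_i\omega_i$.

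*Step 2: points near $W$.* Let $x=e^Yz$. Up to a phase, (7) gives
$$N_U(h)=i\langle\lambda,[U,\operatorname{Ad}_hY]\rangle+O(|Y|^2).$$
For $Y\ne0$, the vectors $\operatorname{Ad}_hY$ span $\mathfrak p$. If the linear term vanished for all $U$ and $h$, then $\lambda$ would be $H$-fixed, which is impossible. Compactness gives the bound for small $|Y|$.

*Step 3: the remaining points.* By compactness, it suffices to show that $x\in W$ whenever all $N_U$ vanish. No $F_i$ is identically zero, since $v_i$ is cyclic. Thus $\sum_i\alpha_i\,dF_i/F_i=0$ on the complexification $H_{\mathbb C}$.

Choose $i$ with $\alpha_i>0$. The function $F_i$ has no zeros on $H_{\mathbb C}$, since this form would have positive residue along them. A nowhere vanishing regular function on a connected algebraic group is a multiple of a character (Rosenlicht, 1961).

Write $x=go$. Cyclicity now shows that $H$ preserves the line through $\pi_i(g)\psi_i$. The stabilizer of this line in $\mathfrak g$ is a proper subalgebra containing both $\mathfrak h$ and $\operatorname{Ad}_g\mathfrak h$. By maximality these are equal, so $x\in W$. ∎

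### A.3 Proof of Theorem 7

The universal cover of $X$ is a product of irreducible factors, and its spherical functions are products. The deck group lies in the product of the groups $W$ of the factors. Whether a spherical function descends to $X$ thus depends only on the residues of its exponents modulo the orders of these groups. We treat one factor at a time.

*Fitting.* Suppose that $\alpha\equiv\alpha'\pmod{|W|}$ and $|\alpha-\alpha'|\le\tau|\alpha|$, with $\tau\le1/2$.

- If $\operatorname{dist}(x,W)\le\tau^{-1/2}/|\alpha|$, then (6), (7) and $|f_i|\le1$ give $|\varphi_\alpha(x)-\varphi_{\alpha'}(x)|\le C\tau^{1/2}$.
- Otherwise, both values are $O(\tau^c)$ by Lemma 6.

Round each exponent down within its residue class, to relative accuracy $\tau=c\varepsilon^C$. This leaves $\operatorname{poly}(\log b,1/\varepsilon)$ spherical functions on $X$. They have bandwidth $Cb\le b^2$, and approximate all those of bandwidth $b$ within $\varepsilon/4$. Evaluate them at the $g_i$ by Proposition 4, and solve a linear program for the mixture weights.

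*Sampling.* By Theorem 5, it suffices to treat one spherical function. We construct a complex feature on each factor, multiply independent such features, attach a uniform phase, and take $\sqrt2$ times the real part.

If $|\alpha|\le C\varepsilon^{-C}$, use $f^\alpha(ux)/\|f^\alpha\|_2$ with $u$ uniform in $G$. It is polynomially bounded and has the right covariance by (3).

Otherwise put $\varrho=|\alpha|^{-2/3}$. Embed $X/W$ in a Euclidean space, and cover it by a randomly shifted grid of cubes of side $\varrho$. For each cube $Q$ meeting it, compute $g_Q\in G$ such that the image of $g_Qo$ is within $O(\varrho)$ of $Q$. Take $h$ uniform in $H$, and pairwise independent random signs $\xi_Q$ given by an affine hash function. For $x$ with image in $Q$, set
$$F(x)=\xi_Q\,f^\alpha(hg_Q^{-1}x).$$

Write $\varphi_\alpha(x,y)$ for the two-argument kernel. By (6) and (7),
$$\mathbb E\,F(x)\overline{F(y)}=\mathbb P(x,y\text{ share a cube})\cdot\big(\varphi_\alpha(x,y)+O(|\alpha|\varrho^2)\big).$$
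If the distance between $x$ and $y$ in $X/W$ is at most $|\alpha|^{-5/6}$, the probability is $1-O(|\alpha|^{-1/6})$. Otherwise $\varphi_\alpha(x,y)=O(|\alpha|^{-c})$ by Lemma 6. The error is $O(|\alpha|^{-c})\le c\varepsilon$ in both cases.

Both features transform under $W$ as $f^\alpha$ does, so their product descends to $X$. All quantities are needed to only $O(\log(b/\varepsilon))$ digits. Because the grid is randomly shifted, rounding changes the cube with negligible probability. ∎

### A.4 Proof of Lemma 10

We use the following theorem of Broadbent and Grilo (2022). Given polynomially many density matrices on subsets of at most a constant number of qubits, it is QMA-hard to distinguish two cases. In the first, some global state matches all of them up to an error smaller than any inverse polynomial. In the second, every global state misses one of them by a fixed inverse polynomial in trace norm. Up to constant factors in the errors, we may equivalently prescribe the expectations of the Hermitian Pauli matrices $P$ supported on these subsets.

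Map a complex matrix $M$ to $\hat M=\operatorname{Re}M\otimes I+\operatorname{Im}M\otimes\mathsf{XZ}$. This is a unital real $*$-homomorphism. It sends each $P$ into $E_q$, where $q$ counts the extra qubit. Give $\hat P$ the target of $P$, and add the element $-1$ with target $-1$.

If $\rho$ solves the original problem, then $\hat\rho/2$ solves the new one.

Conversely, $E_q$ has exactly one irreducible representation in which $-1$ acts non-trivially. Any normalized real positive definite $\kappa$ can therefore be written
$$\kappa=(1-\tau)\operatorname{Re}\operatorname{tr}(\rho'\,\cdot\,)+\tau\kappa_0,$$
where $\rho'$ is a density matrix, $|\kappa_0|\le1$ and $\kappa(-1)=-1+2\tau$. If $\kappa$ fits within $\beta$, then $\tau\le\beta/2$, so $\rho'$ fits within $2\beta$. The functional $M\mapsto\operatorname{tr}(\rho'\hat M)$ on Hermitian matrices is positive and unital. It is thus a state solving the original problem within $O(\beta)$. ∎

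### A.5 Proof of Theorem 11

All Heisenberg elements below satisfy $|x|,|y|\le R$ and $|z|\le R^2$. For such elements, the Baker–Campbell–Hausdorff formula gives
$$\operatorname{dist}\big(s(w)s(w'),\,s(ww')\big)\le C\delta^3R^3.\tag{8}$$
The metric is bi-invariant, so these errors add along products. Also $s(w)^{-1}=s(w^{-1})$.

**Yes instances.** By convexity, it suffices to reproduce the expectations of a pure state $\phi\in(\mathbb C^2)^{\otimes q}$.

Let $\sigma$ be the representation of the Heisenberg group on $L^2(\mathbb R)$ in which $(x,0,0)$ translates by $x$, $(0,y,0)$ multiplies by $e^{i\pi yu}$, and $(0,0,z)$ multiplies by $e^{-i\pi z}$. For $\chi(u)=e^{-\pi u^2/2}$,
$$\langle\chi,\sigma(x,y,z)\chi\rangle=e^{-\pi(x^2+y^2)/4-i\pi z}.\tag{9}$$
Define $V:(\mathbb C^2)^{\otimes q}\to L^2(\mathbb R)$ by
$$V|a\rangle=\Big(\frac2{\sqrt B}\Big)^{q/2}\sum_{\substack{d\in\{0,\dots,\sqrt B-1\}^q\\ d\equiv a\ (\mathrm{mod}\ 2)}}\sigma(A(d),0,0)\chi.$$
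The centers $A(d)$ are distinct multiples of $B$, so $\|V^*V-I\|\le Ce^{-B}$.

Translation by $B^i$ increases the digit $d_i$ by one, without a carry. It flips the parity of $d_i$, with a boundary error of norm $O(B^{-1/4})$.

Multiplication by $e^{i\pi B^{-i}u}$ acts on the Gaussians, up to an error of operator norm $O(1/B)$, by its values at their centers. These values are
$$e^{i\pi B^{-i}A(d)}=(-1)^{d_i}\big(1+O(B^{-1/2})\big).$$

Composing these estimates gives
$$\|\sigma(t(\gamma))V-V\gamma\|\le CqB^{-1/4}=o(\varepsilon)\qquad(\gamma\in E_q).$$
In the same way, $\|\sigma(w)V-V\|=o(\varepsilon)$ for every $w$ in (ii).

We now transfer $V\phi$ to the representation $\pi_j$ of spin $j$. Its unit highest weight vector $v$ satisfies $\langle v,\pi_j(g)v\rangle=g_{11}^{2j}$. Moreover,
$$s(x,y,z)_{11}=1-\delta^2(x^2+y^2)/8-i\delta^2z/2+O(\delta^4R^4).$$
Since $j\delta^2=\pi+O(\delta^2)$, the coefficient $\langle v,\pi_j(s(w))v\rangle$ agrees with (9) within $O(\delta^2R^4)$.

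Write $V\phi=\sum_dp_d\,\sigma(w_d)\chi$, where $w_d=(A(d),0,0)$ and $\sum_d|p_d|\le R$. Put $\psi=\sum_dp_d\,\pi_j(s(w_d))v$. By (8),
$$\big|\langle\psi,\pi_j(s(w))\psi\rangle-\langle V\phi,\sigma(w)V\phi\rangle\big|\le CR^2(j\delta^3R^3+\delta^2R^4)=O(R^{-5}).$$
After normalization, $\psi$ therefore meets (i) and (ii) within $o(\varepsilon)$. It meets (iii) because $j\delta^{5/2}=O(R^{-5})$. Lemma 8 extends its kernel to $X$ with bandwidth $b$.

**No instances.** Suppose that a kernel (1) of bandwidth $b^2$ meets all constraints within $3\varepsilon$, which allows for rounding. Put $|g|_\psi=\|\pi(g)\psi-\psi\|$. This quantity is subadditive and invariant under inversion. By (4), it is $O(\sqrt\varepsilon)$ on the elements in (ii) and (iii).

Any $g$ within $c\delta^{5/2}$ of the identity equals $\prod_{i=1}^3\exp\tau_ie_i$ with $|\tau_i|\le\delta^{5/2}$. Expand the $\tau_i$ in binary. Use (iii) for the digits down to $b^{-3}$, and (2) for the remainder. This gives
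$$|g|_\psi\le C\sqrt\varepsilon\log b.\tag{10}$$

Next we compare $t$ with a homomorphism. For integer vectors with entries at most 2 in modulus, the fact that $B$ is even gives
$$A(a)D(c)\in a\cdot c+2\mathbb Z+O(q/B).\tag{11}$$
Let $\gamma,\gamma'\in E_q$ have data $(e,a,c)$ and $(e',a',c')$. The sign bit of $\gamma\gamma'$ is $e''\equiv e+e'+a'\cdot c\pmod2$. Direct multiplication gives $t(\gamma\gamma')=t(\gamma)t(\gamma')w$, where
$$w=(-2A(a\wedge a'),0,0)\,(0,-2D(c\wedge c'),0)\,(0,0,z),$$
$$z=e''-e-e'+A(a')D(c)-2A(a\wedge a')D(c+c'),$$
and $\wedge$ is the entrywise product.

By (11), $z\in2\mathbb Z+O(q/B)$. Also $|z|\le R$, and $z$ is a multiple of $B^{-q}$. Binary expansion therefore writes $w$ as a product of $O(q\log B)$ elements from (ii) and their inverses.

Write $g_\gamma=s(t(\gamma))$. By (8),
$$g_\gamma^{-1}g_{\gamma\gamma'}=g_{\gamma'}\,g'\,g''.$$
Here $g'$ is the corresponding product in $\mathrm{SU}(2)$, and $g''$ is within $Cq(\log B)\delta^3R^3=o(\delta^{5/2})$ of the identity. Hence (10) gives
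$$|k(g_\gamma^{-1}g_{\gamma\gamma'})-k(g_{\gamma'})|\le|g'|_\psi+|g''|_\psi\le Cq\sqrt\varepsilon\log B=o(\beta).\tag{12}$$

Finally, average over $\gamma$:
$$\kappa(\gamma')=\frac1{|E_q|}\sum_{\gamma\in E_q}\operatorname{Re}\langle\pi(g_\gamma)\psi,\,\pi(g_{\gamma\gamma'})\psi\rangle.$$
This is the real part of the autocorrelation of a unit-vector-valued function on $E_q$, so it is normalized and positive definite. By (12) and (i), $|\kappa(\gamma_i)-c_i|=o(\beta)$ for all $i$. This contradicts the No case of Lemma 10. ∎

### A.6 Membership in QMA and Proof of Theorem 12

*Smoothing.* Let $\eta=b^{-3/2}$, and let $\nu$ be the law of $\exp Y$ for $Y$ uniform in the ball of radius $\eta$ in $\mathfrak g$. This measure is symmetric and central, so it acts on $\pi_\lambda$ by a scalar $\hat\nu(\lambda)$. Its derivatives along unit invariant vector fields have total variation $O(1/\eta)$. Hence $|\hat\nu(\lambda)|\le C/(\eta|\lambda|)$.

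For a vector $\psi$ with $\|\psi\|\le2$ in any unitary representation, define
$$\kappa_\psi(g)=\operatorname{Re}\mathbb E\,\langle\psi,\pi(hugu'h')\psi\rangle,$$
where $h,h'$ are uniform in $H$, $u,u'\sim\nu$, and all four are independent. This function has two properties.

- It is an unnormalized stationary kernel, within $O(1/b)$ of one of bandwidth $b^2$.
- If $\psi$ represents a kernel $k$ of bandwidth $b$, then $|\kappa_\psi-k|\le2b^{-1/2}$.

Consequently, in a Yes instance some $\psi$ satisfies
$$|\kappa_\psi(1)-1|\le0.1\varepsilon,\qquad|\kappa_\psi(g_i)-c_i|\le1.1\varepsilon\quad\text{for all }i.\tag{13}$$
In a No instance, no $\psi$ satisfies (13), even with both bounds increased by $0.1\varepsilon$.

The verifiers below need uniform elements of a fixed compact group. These can be sampled to exponentially small error by multiplying independent elements of the form (random component representative)$\cdot\exp Y$, with $Y$ uniform in a large ball. Each factor has density bounded below, so Doeblin's argument applies.

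*A quantum verifier.* Let $G$ act on $L^2(\mathbb R^{m\times m})$ by left multiplication. The orbit of the identity matrix is free, so it has an invariant neighborhood of the form $G\times\text{ball}$. Multiplying matrix coefficients by a fixed bump function embeds each $\pi_\lambda$ with $|\lambda|\le b$ in this space. The embedded unit vectors have bounded support and are $b^C$-Lipschitz.

These vectors are approximated within $1/b$ by step functions on cubes of side $\Delta=b^{-C'}$. The witness is a mixture of such step functions, stored in $O(\log b)$ qubits.

Any $g\in G$ acts as a product of boundedly many shears with bounded coefficients. Refine the grid to side $\Delta'\le\Delta/b^2$, and round each shear. This gives an efficiently computable reversible permutation of the fine cubes, which moves every point to within $O(\Delta')$ of its true image. On *every* normalized coarse step function, it agrees with $\pi(g)$ up to an error of norm $O(\sqrt{\Delta'/\Delta})$.

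A Hadamard test with random $h,u,u',h'$ therefore accepts with probability $(1+\kappa_\psi(g))/2+O(1/b)$. Aharonov and Regev (2003) proved that QMA can check polynomially many such acceptance probabilities of a single witness against prescribed intervals, up to inverse-polynomial slack. Applying this to (13) shows that $\mathrm{Fit}(X)\in\mathrm{QMA}$.

*Classical verifiers.* Suppose that $X$ has a universal kernel family. The witness is a string $\theta$ approximating a fit within $\varepsilon/100$. The verifier checks (13) by a Monte Carlo estimate of $\mathbb E\,k_\theta(ugu')$.

Suppose instead that efficient samplers exist. The witness is an $(\varepsilon/100)$-sampler $F$ for a fit. Whatever circuit is supplied, $\psi(g,\omega)=F(go,\omega)$ is an $H$-fixed vector for right translation. Since $F$ is polynomially bounded, the verifier can estimate $\|\psi\|^2$ and each $\kappa_\psi(g_i)$ by Monte Carlo. It checks $\|\psi\|\le2$ and (13).

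Each point passed to $F$ is uniformly distributed on $X$. By (5), computing these points to sufficiently high polynomial precision alters the digits that $F$ reads with exponentially small probability.

In either case $\mathrm{Fit}(X)\in\mathrm{MA}$, and Theorem 11 gives $\mathrm{MA}=\mathrm{QMA}$. ∎
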